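# Global Oracle Property and Minimax Rates for the Kernel-Penalized SVM

Claude

*Autonomous unpublished manuscript*

**Abstract:** The kernel-penalized support vector machine (SVM) selects features by penalizing their weights in a Gaussian kernel. Liu, Zhao and He stated that, with the dual variables held fixed and $q=O(n^c)$ active features, $c<1/2$, some local minimizer converges at the rate $\sqrt{q/n}$. In this paper, that result is strengthened in three ways. When the weights and the hinge-loss classifier jointly minimize the penalized SVM objective, every global minimizer estimates the squared weights at the rate $\sqrt{q/n}$, and it equals the oracle estimator if the signal is strong enough. The total number of features may grow exponentially. For local minimizers, the restriction on $q$ is removed, and with sub-Gaussian features the rate improves to $\{\log(eq/\sqrt n)/n\}^{1/4}$ once $q>\sqrt n$. Finally, both rates are shown to be minimax optimal. The results rest on a quadratic growth condition, which is verified in a Gaussian discriminant model with dimension-free constants.

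**Keywords:** classification; data-adaptive kernel; feature selection; minimax rate; oracle property; support vector machine

## 1. Introduction

Redundant features reduce the accuracy of a classifier and make it harder to interpret. Embedded methods remove them while the classifier is being fitted, often with the smoothly clipped absolute deviation (SCAD) penalty [1] or the minimax concave penalty (MCP) [2]. For the linear SVM, oracle properties of these penalties were obtained in [3,4].

A nonlinear SVM has no coefficient attached to a single feature. One therefore gives each feature a weight inside the kernel and learns the weights [5–8]. Liu, Zhao and He [9] combined this idea with non-convex penalties and with the conformal kernel transformation of [10]. Their main result, Theorem 2 of [9], asserts that a local minimizer lies within $O_p(\sqrt{q/n})$ of the true weights when $q=O(n^c)$, $c<1/2$. The dual variables are treated as constants there. The theorem does not identify the good local minimizer, nor does it address the selected set or the optimality of the rate.

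Related guarantees concern smooth losses. In [11], a global solution is shown to be selection consistent for a twice differentiable loss, bounded features, fixed $q$ and polynomially many features. In [12], exponentially many bounded features are allowed, for a local minimizer with a tensor product kernel. The elimination of independent noise features is studied in [13] for linear and squared losses, and at the population level in [14,15]. We are not aware of an earlier optimal rate for Gaussian kernel weights, or of a global oracle property for them under the hinge loss.

The contribution of this paper is three-fold. First, we prove an oracle property for all global minimizers, with the dual variables optimized, $q$ diverging and exponentially many candidate features. Second, we extend the local result to every $q=o(n)$ under fourth moments, and to $\log q=o(n)$ under sub-Gaussian tails. In the latter case the rate is strictly faster than $\sqrt{q/n}$ when $q/\sqrt n\to\infty$. This part covers the criteria of [9]. Third, we give matching lower bounds. They also show that $\sqrt{q/n}$ is the rate for the squared weights, whereas for the weights themselves the best possible rate can be $q/\sqrt n$.

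Section 2 introduces the framework. Section 3 states the upper bounds, and Section 4 gives examples and lower bounds. Section 5 discusses limitations. All proofs are in Appendix A.

## 2. Notation and Framework

### 2.1. SVM with a Weighted Data-Adaptive Kernel

Let $Z_i=(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $Z=(X,Y)\in\mathbb R^p\times\{-1,1\}$, with $n\ge4$ and $p\ge2$. A prime denotes an independent copy. For weights $w\in[0,\infty)^p$, let $\theta=w^{\odot2}$ be the component-wise square, and put

$$K_\theta(x,x')=\exp\Big\{-\sum_{j}\theta_j(x_j-x_j')^2\Big\},\qquad \tilde K_\theta(x,x')=c(x)K_\theta(x,x')c(x').$$

The conformal factor $c:\mathbb R^p\to(0,1]$ is any fixed measurable function. It may, for example, be fitted on an independent pilot sample. The reproducing kernel Hilbert space of $\tilde K_\theta$ is $\mathcal H_\theta$, and its norm satisfies $\|g\|_\theta\ge\|g\|_\infty$.

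Let $\ell(u)=(1-u)_+$ and $\rho>0$. Let the bias $b$ range over a compact interval $\mathcal I\ni0$. Define

$$\mathcal R(g,b,\theta)=E\,\ell\{Y(g(X)+b)\}+\rho\|g\|_\theta^2,$$

$$V(\theta,b)=\min_{g\in\mathcal H_\theta}\mathcal R(g,b,\theta),\qquad V(\theta)=\min_{b\in\mathcal I}V(\theta,b).$$

A subscript $n$ means that the law of $Z$ is replaced by the empirical law. Every minimizer has $\rho\|g\|_\theta^2\le1$, so the restriction on $b$ is inactive if $\mathcal I\supseteq[-1-\rho^{-1/2},1+\rho^{-1/2}]$. In that case $V_n/(2\rho)$ is the optimal value of the usual SVM with soft margin parameter $1/(2\rho n)$.

Writing $\ell(u)=\max_{0\le\alpha\le1}\alpha(1-u)$ and applying the minimax theorem gives the dual form

$$V(\theta,b)=\sup_{\alpha}\big\{E[\alpha(Z)(1-Yb)]-Q(\theta;\alpha)\big\},\qquad Q(\theta;\alpha)=\frac1{4\rho}E[\alpha(Z)\alpha(Z')YY'\tilde K_\theta(X,X')].\tag{1}$$

Here $\alpha$ ranges over the $[0,1]$-valued functions, a convex and weakly compact subset of $L_2$. Note that $Q\ge0$.

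### 2.2. Penalized Criteria

We consider

$$F_n(w)=L_n(w^{\odot2})+\sum_{j=1}^pp_\lambda(w_j),\qquad L_n\in\{V_n,\,-V_n,\,Q_n,\,-Q_n\},$$

where $Q_n=Q_n(\cdot\,;\alpha)$ for a fixed function $\alpha$. The population version of $L_n$ is $L$. By (1),

$$|L(\theta)-L(\theta')|\le\frac1{4\rho}E|K_\theta(X,X')-K_{\theta'}(X,X')|,\tag{2}$$

and the same holds for $L_n$ under the empirical law.

The choice $V_n$ fits the weights and the classifier jointly, as in [6,8]. Up to scaling, $-V_n$ is problem (18) of [9], and $Q_n$ is the fixed-multiplier criterion of their Theorem 2. The sign matters for global statements. If $c\equiv1$ and the bias is unrestricted, then $V_n(\theta)\le V_n(0)$, so $w=0$ is always a global minimizer for $-V_n$. We therefore study global minimizers for $V_n$ and local minimizers for all four criteria.

The following assumption holds for SCAD and MCP and is made throughout.

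A1. The penalty is continuous and non-decreasing, with $p_\lambda(0)=0$. For some $a\ge1$, it is constant on $[a\lambda,\infty)$ and satisfies $\frac12\lambda\min(x,\lambda)\le p_\lambda(x)\le a\lambda^2$.

## 3. The Oracle Property

### 3.1. Regularity Conditions

Let $\Theta\subset[0,\infty)^p$ be compact and convex. The target is $\theta^*=(w^*)^{\odot2}\in\Theta$, with support $S$, $q=|S|\ge1$ and $\theta_{\min}=\min_{j\in S}\theta_j^*$. Let $(g^*,b^*)$ attain $V(\theta^*)$ and put $f^*=g^*+b^*$. Write

$$T=(X-X')^{\odot2},\qquad G=E(TT^\top),\qquad \|u\|_G^2=u^\top Gu,\qquad \mathcal E(\theta)=L(\theta)-L(\theta^*).$$

With constants $\gamma,\sigma>0$ and $0<\kappa\le1$, the conditions are as follows.

C1. The features have finite fourth moments, and $\|u\|_G\ge\gamma\|u\|$ for all $u$.

C2. $\mathcal E(\theta)\ge\kappa\|\theta-\theta^*\|_G^2$ for all $\theta\in\Theta$.

C3. (Required only when $L=\pm V$.) $\Pr\{Yf^*(X)=1\}=0$, and on $\Theta\times\mathcal I$,
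$$V(\theta,b)-V(\theta^*)\ge\kappa(b-b^*)^2-\kappa^{-1}\|\theta-\theta^*\|_G^2.$$

C4. (Required only where stated.) $E\exp(T_j/\sigma^2)\le2$ for all $j$.

Condition C2 defines the target as a non-degenerate minimizer. No such condition is listed in [9], but the argument there takes the true parameter to be a minimizer and lets the quadratic term dominate. It also expands in the parameters that enter the exponent linearly, that is, in $\theta$. Condition C2 makes these steps explicit. If the eigenvalues of $G$ are bounded, which corresponds to Condition C5 of [9], then C2 is ordinary Euclidean quadratic growth. We do not need that bound. Condition C3 excludes mass exactly on the margin and identifies the bias.

The number of weak signals is

$$s_\lambda=\#\{j\in S:\theta_j^*<C_1\lambda\},\qquad C_1=\max\{2a^2,\;4\gamma^{-1}\sqrt{a/\kappa}\}.$$

Constants $C_0,C$ depend only on $\rho,\kappa,\gamma,\sigma,a$, the length of $\mathcal I$, and the radii $r_0,R$ where these appear. They do not depend on $n,p,q,\lambda$ or $t$.

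### 3.2. Global Minimizers

Let $\hat\sigma_j^2$ be the sample variance of feature $j$, with divisor $n$, and let $\pi_n=\Pr(\max_j\hat\sigma_j^2>2\sigma^2)$. Under C4, Jensen's inequality gives $E\exp\{(X_j-EX_j)^2/\sigma^2\}\le2$. Markov's inequality then gives $\pi_n\le p2^ne^{-2n}\le pe^{-n}$.

Write $\Theta_A$ for the elements of $\Theta$ supported in $A$. An *oracle estimator* is a minimizer of $V_n$ over $\Theta_S$. For an estimator $\hat w$, let $\hat\theta=\hat w^{\odot2}$, let $\hat S$ be its support, and let $\hat f$ be an SVM decision function fitted at $\hat\theta$.

**Theorem 1.** *Let $L_n=V_n$. Assume C1–C3, and assume that $\Theta$ is closed under setting a coordinate to zero. Let $C_0\sqrt{(\log p)/n}\le\lambda\le1$ and $t>0$. With probability at least $1-e^{-t}-\pi_n$, the following hold.*

*(a) Every global minimizer of $F_n$ over $\{w:w^{\odot2}\in\Theta\}$ satisfies*

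$$\|\hat\theta-\theta^*\|^2+\|\hat f-f^*\|_{L_2}^2+\lambda^2|\hat S\triangle S|\le C\Big(\frac{q+t}n+\lambda^2s_\lambda\Big).$$

*(b) If also $s_\lambda=0$ and $n\lambda^2>C(q+t)$, then $\hat S=S$, and the global minimizers are exactly the oracle estimators.*

Thus, a signal $\theta_{\min}$ of order $\sqrt{(\log p)/n}$ suffices for the rate $\sqrt{q/n}$, with no factor $\log p$. A signal of order $\sqrt{(q+\log p)/n}$ suffices for exact selection.

### 3.3. Local Minimizers with Many Active Features

For a local result, growth is needed only near $\theta^*$ and only in the active coordinates. For $r_0>0$, define

$$\mathcal N=\{\theta\ge0:\operatorname{supp}\theta\subseteq S,\ \|\theta-\theta^*\|_G\le r_0\},\qquad 
\psi_n(q)=\begin{cases}q/n,&q\le\sqrt n,\\ \sqrt{\log(eq/\sqrt n)/n},&q>\sqrt n.\end{cases}$$

**Theorem 2.** *Let $L_n$ be any of the four criteria, and assume C1–C3 with $\Theta=\mathcal N$. Then $\|\theta^*\|_1\le C$. Put $\psi=q/n$, or $\psi=\psi_n(q)$ if C4 holds. Let $0<\lambda\le1$ and $t>0$, and suppose that*

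$$\delta:=\psi+t/n+\lambda^2s_\lambda\le1/C.$$

*For any $p$, with probability at least $1-e^{-t}$, the function $F_n$ has a local minimizer $\hat w$ in $[0,\infty)^p$ such that*

$$\hat S\subseteq S,\qquad\|\hat\theta-\theta^*\|^2\le C\delta,\qquad\|\hat w-w^*\|^2\le C\delta/\theta_{\min}.$$

**Remark 1.** Suppose that $s_\lambda=0$ or $q\lambda^2=O(\psi)$. The rate for $\hat\theta$ is then $\sqrt{q/n}$ for every $q=o(n)$. The case $L_n=Q_n$, $q=O(n^c)$, $c<1/2$, is the setting of [9]. Under C4 the rate is faster beyond $\sqrt n$. For example, at $q=n$ it is $\{(\log n)/n\}^{1/4}$, while $\sqrt{q/n}=1$. The reason is that curvature by itself bounds $\|\theta^*\|_1$, so that $\psi_n$ takes the form known for $L_1$ balls in the Gaussian sequence model [16].

## 4. Examples and Lower Bounds

### 4.1. Verification of the Conditions

The first example is the discriminant model used for simulation in [9], here with identity covariance and balanced classes.

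**Proposition 1.** *Let $\Pr(Y=1)=1/2$ and $X\mid Y\sim N(Y\mu,I_p)$ with $\mu\ne0$. Take $L=V$, $c\equiv1$, $\mathcal I=\{0\}$ and $\rho\ge1$. Let $\tau>0$ solve $\sum_j(\mu_j^2-\tau)_+=\log(1+2\tau)$, and put*

$$\theta_j^*=(\mu_j^2-\tau)_+/(4\tau).$$

*Then C1–C4 hold on $\Theta=\{\theta\ge0:\|\theta\|_1\le1\}$, and on $\mathcal N$ with $r_0=1/2$. The constants depend only on $\tau$ and $\rho$.*

For general distributions and any $\rho$, independent noise features preserve the conditions. The mechanism is the self-penalization found in [13–15].

**Proposition 2.** *Let $L=V$, $\Theta=\{\theta\ge0:\|\theta\|_1\le R\}$ and $A\supseteq S$. Suppose that $X_{A^c}$ is independent of $(X_A,Y)$, that $c$ depends only on $x_A$, and that $g^*\ne0$. Assume C1 and C4. If C2 and C3 hold on $\Theta_A$, then they hold on $\Theta$, with a constant depending only on $\kappa,\rho,\gamma,\sigma,R$ and $\|g^*\|_{\theta^*}$.*

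### 4.2. Minimax Lower Bounds

Let $\mathcal G$ be the set of models in Proposition 1 with $\tau=1$. On $\mathcal G$, the conditions hold with constants free of $n$, $p$ and $q$.

**Theorem 3.** *Let $2\le q\le p$. There is an absolute constant $c_1>0$ with the following properties.*

*(a) For every estimator $\tilde\theta$, some model in $\mathcal G$ with $S=\{1,\dots,q\}$ satisfies*
$$\Pr\big[\|\tilde\theta-\theta^*\|^2\ge c_1\min\{1,\psi_n(q)\}\big]\ge1/8.$$

*(b) If $q\le\sqrt n$, the model in (a) can be chosen with $\theta_{\min}\ge1/(8q)$. Moreover, for every estimator $\tilde w$, some model in $\mathcal G$ with this support and this bound on $\theta_{\min}$ satisfies*
$$\Pr(\|\tilde w-w^*\|^2\ge c_1q^2/n)\ge1/8.$$

*(c) If $q<p$, every selection rule fails to recover $S$ with probability at least $1/4$ in some model in $\mathcal G$ with $|S|=q$ and*
$$\theta_{\min}\ge c_1\min\big\{\sqrt{\log(p-q+1)/n},\,1/q\big\}.$$

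**Remark 2.** Part (a) matches both regimes of Theorem 2, including the logarithm, even if $S$ is known. Part (b) matches the bound for $\hat w$. In particular, when $q$ diverges, no estimator of $w^*$ attains $\sqrt{q/n}$ uniformly over these models.

## 5. Concluding Remarks

The local rate stated in [9] has been extended to a global oracle property for the jointly fitted SVM, and to optimal rates on both sides of $q=\sqrt n$.

Some limitations remain. The parameter $\rho$ is fixed, so the target is the best regularized population SVM, and $S$ is the support of its weights. This differs from [11,12], which target the Bayes rule. The factor $c$, and the function $\alpha$ in $Q_n$, are not fitted on the same sample. The lower bounds are proved for the criterion $V$. The signal condition for exact selection matches Theorem 3(c) only when $q=O(\log p)$. Finally, no claim is made that a particular algorithm reaches a global minimizer.

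## Appendix A. Proofs of Lemmas and Theorems

Write $\Delta=\theta-\theta^*$ and $V^*=V(\theta^*)$. Let $\xi_i$ be independent random signs, and let $P_N$ be the empirical measure of $N$ independent observations with law $P$. Suprema are understood with the usual separability convention. We use four standard facts, in which $C_*$ is an absolute constant.

(F1) *Symmetrization and contraction* [17]. One has $E\sup_\phi|(P_N-P)\phi|\le2E\sup_\phi|N^{-1}\sum_i\xi_i\phi(Z_i)|$. If the maps $\varphi_i$ are 1-Lipschitz and vanish at zero, then $E\sup_u|\sum_i\xi_i\varphi_i(u_i)|\le2E\sup_u|\sum_i\xi_iu_i|$.

(F2) *Talagrand's inequality* [18]. Suppose $|\phi|\le M$ and $P\phi^2\le v$ on a class. With probability at least $1-e^{-x}$, the supremum $U=\sup_\phi|(P_N-P)\phi|$ is at most $2EU+C_*(\sqrt{vx/N}+Mx/N)$.

(F3) *Hoeffding's representation* [19]. A U-statistic of order two is the average, over permutations of the sample, of means over $\lfloor n/2\rfloor$ disjoint pairs.

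(F4) *Bernstein's inequality* [20]. If the $U_i$ are independent and centered with $E\exp(|U_i|/\sigma^2)\le2$, then $\Pr(|N^{-1}\sum_iU_i|>\sigma^2x)\le2\exp\{-N\min(x,x^2)/C_*\}$.

### Appendix A.1. A Localization Lemma

The first lemma is the usual peeling argument; compare [21].

**Lemma A1.** *Let $n/3\le N\le n$, $\psi\ge1/n$ and $0<\epsilon<1$. Suppose that $|\phi_v|\le M$ and $P\phi_v^2\le M\omega(v)$, where $\omega\ge0$, and that*

$$E\sup_{\omega(v)\le r^2}|(P_N-P)\phi_v|\le Mr^{3/2}\psi^{1/4}\quad\text{whenever }r^2\ge\psi.$$

*Then there is $C=C(M,\epsilon)$ such that, for every $t>0$,*

$$\Pr\Big[\sup_v\{|(P_N-P)\phi_v|-\epsilon\omega(v)\}>C(\psi+t/n)\Big]\le e^{-t}.$$

**Proof.** For $k\ge0$, let $u_k=2^kC(\psi+t/n)$. Apply (F2) on $\{\omega\le u_k\}$ with $x=t+k+1$. Since $\psi\le u_k/C$ and $x/N\le3u_k/C$, the supremum there is at most $\epsilon u_k/2$ when $C$ is large. The failure probabilities sum to less than $e^{-t}$. If $\omega(v)\le u_0$, the deviation is at most $u_0$. If $u_{k-1}<\omega(v)\le u_k$, it is at most $\epsilon\omega(v)$. □

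### Appendix A.2. Comparing Classifiers with Different Weights

The main difficulty is that the loss is not smooth and the space $\mathcal H_\theta$ changes with $\theta$. We handle it by holding the population multiplier at its value for $\theta^*$. Define

$$\alpha_*(Z)=\mathbf 1\{Yf^*(X)<1\},\qquad h_\theta=\frac1{2\rho}E[\alpha_*(Z)Y\tilde K_\theta(\cdot,X)]\in\mathcal H_\theta.$$

Since $|K_\theta(X,X')-K_{\theta^*}(X,X')|\le|\Delta^\top T|$, we have

$$|h_\theta(X)-h_{\theta^*}(X)|\le\frac{E(|\Delta^\top T|\mid X)}{2\rho},\qquad\|h_\theta-h_{\theta^*}\|_{L_2}\le\frac{\|\Delta\|_G}{2\rho}.\tag{A1}$$

**Lemma A2.** *Assume C1–C3, either with $L=V$, or with $L=-V$ and $\Theta=\mathcal N$. Then $g^*=h_{\theta^*}$. For all $\theta\in\Theta$, $b\in\mathcal I$ and $g\in\mathcal H_\theta$,*

$$(b-b^*)E(\alpha_*Y)\le0,\qquad\rho\|h_\theta\|_\theta^2\le\rho\|g^*\|_{\theta^*}^2+\frac{\|\Delta\|_G^2}{8\rho},\tag{A2}$$

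$$\mathcal R(g,b,\theta)-V^*\ge\rho\|g-h_\theta\|_\theta^2-\frac{\|\Delta\|_G^2}{8\rho}.\tag{A3}$$

**Proof.** Put
$$B(f)=E\{\ell(Yf)-\alpha_*(1-Yf)\},\qquad D(\theta)=E\{\alpha_*(1-Yb^*)\}-\rho\|h_\theta\|_\theta^2.$$
The reproducing property gives $E(\alpha_*Yg)=2\rho\langle g,h_\theta\rangle_\theta$ and $\rho\|h_\theta\|_\theta^2=Q(\theta;\alpha_*)$. Completing the square,

$$\mathcal R(g,b,\theta)=B(g+b)-(b-b^*)E(\alpha_*Y)+D(\theta)+\rho\|g-h_\theta\|_\theta^2.\tag{A4}$$

The integrand of $B$ vanishes when $1-Yf$ and $1-Yf^*$ have the same sign, and

$$0\le B(f)\le E\big[|f-f^*|\,\mathbf 1\{|1-Yf^*|\le|f-f^*|\}\big].$$

By C3 and dominated convergence, $B(f_s)=o(s)$ as $s\downarrow0$ whenever $|f_s-f^*|/s$ has an integrable bound.

Apply (A4) at $\theta^*$. Moving $g^*$ a fraction $s$ toward $h_{\theta^*}$ changes $\mathcal R$ by $-2s\rho\|g^*-h_{\theta^*}\|_{\theta^*}^2+o(s)$. Optimality forces $g^*=h_{\theta^*}$, and so $V^*=D(\theta^*)$. Moving $b^*$ toward $b$ gives the first part of (A2). Consequently,

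$$\mathcal R(g,b,\theta)\ge D(\theta)+\rho\|g-h_\theta\|_\theta^2.\tag{A5}$$

Let $\theta_s=\theta^*+s\Delta$ and $d(s)=D(\theta_s)$. By (A5), (A4) and (A1),

$$d(s)\le V(\theta_s)\le d(s)+B(h_{\theta_s}+b^*)=d(s)+o(s).$$

If $L=V$, then $V(\theta_s)\ge V^*=d(0)$, so $d'(0)\ge0$. If $L=-V$, then $\theta_s\in\mathcal N$ for small $s$ of either sign, and $d(s)\le V(\theta_s)\le d(0)$, so $d'(0)=0$.

Differentiating $Q(\theta_s;\alpha_*)$ twice gives $|d''|\le\|\Delta\|_G^2/(4\rho)$. Hence $D(\theta)\ge V^*-\|\Delta\|_G^2/(8\rho)$. This is the second part of (A2), and with (A5) it gives (A3). □

### Appendix A.3. A Uniform Expansion of the Criterion

**Lemma A3.** *Assume C1–C3, with $\Theta=\mathcal N$ if $L=-V$. Let $A\supseteq S$ and $\psi=|A|/n$. If C4 holds and $\|\theta\|_1\le R$ on $\Theta_A$, one may instead take $\psi=\psi_n(|A|)$. With probability at least $1-e^{-t}$, for all $\theta\in\Theta_A$,*

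$$|L_n(\theta)-L_n(\theta^*)-\mathcal E(\theta)|\le\tfrac12\mathcal E(\theta)+C(\psi+t/n).\tag{A6}$$

*If $L=\pm V$, then on the same event every SVM decision function $\hat f_\theta$ fitted at $\theta$ satisfies*
$$\|\hat f_\theta-f^*\|_{L_2}^2\le C\{\mathcal E(\theta)+\psi+t/n\}.$$

**Proof.** The criteria and the decision functions are bounded, so we may assume $\psi\le1$.

*Step 1: Kernel increments.* For a fixed function $\chi$ with $|\chi|\le1$, put $\Gamma_\theta(z,z')=\chi(z,z')(K_\theta-K_{\theta^*})(x,x')$. We claim that, for $n/3\le N\le n$ independent pairs and $r^2\ge\psi$,

$$E\sup_{\theta\in\Theta_A,\ \|\Delta\|_G\le r}\Big|\frac1N\sum_{i=1}^N\xi_i\Gamma_\theta(Z_i,Z_i')\Big|\le Cr\sqrt\psi.\tag{A7}$$

Let $W=N^{-1}\sum_i\xi_i(X_i-X_i')^{\odot2}$. The map $u\mapsto e^{-u_+}$ is 1-Lipschitz, so by (F1) the left side is at most $2E\sup|\Delta^\top W|$. Let $G_A$ be the principal submatrix of $G$ on $A$. Then
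$$|\Delta^\top W|\le r\|G_A^{-1/2}W_A\|,\qquad E\|G_A^{-1/2}W_A\|^2=|A|/N.$$
This proves (A7) for $\psi=|A|/n$.

In the remaining case, $|A|>\sqrt n$ and $\psi=\sqrt{\Lambda/n}$, where $1\le\Lambda=\log(e|A|/\sqrt n)\le n$. By (F4), $x=C\psi$ satisfies $\Pr(|W_j|>x)\le2e^{-2\Lambda}$ for large $C$. Also $EW_j^4\le C/n^2$. By the Cauchy–Schwarz inequality,

$$E\sum_{j\in A}(|W_j|-x)_+^2\le C|A|e^{-\Lambda}/n\le Cn^{-1/2}\le C\psi.$$

Since $|\Delta^\top W|\le2Rx+(r/\gamma)\{\sum_{j\in A}(|W_j|-x)_+^2\}^{1/2}$ and $\psi\le r\sqrt\psi$, (A7) follows.

*Step 2: The criteria $\pm Q_n$.* Take $\chi=\alpha(z)\alpha(z')yy'c(x)c(x')$. As $\Gamma_\theta$ vanishes on the diagonal,
$$Q_n(\theta)-Q_n(\theta^*)=(1-1/n)U_n(\theta),$$
where $U_n$ is the U-statistic with kernel $\Gamma_\theta/(4\rho)$. Its mean is $Q(\theta)-Q(\theta^*)$. Define

$$\Xi=\sup_{\theta\in\Theta_A}\{|U_n(\theta)-EU_n(\theta)|-\kappa\|\Delta\|_G^2/4\},$$

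and let $\Xi_0$ be the same supremum for a mean over $\lfloor n/2\rfloor$ disjoint pairs.

By (F1) and (A7), Lemma A1 applies to $\Xi_0$ with $\omega=\|\Delta\|_G^2$. Integrating its tail bound gives $E\exp\{n(\Xi_0-C\psi)/(2C)\}\le2$. By (F3) and Jensen's inequality, the same holds for $\Xi$. Markov's inequality gives $\Xi\le C(\psi+t/n)$ with probability at least $1-e^{-t}$. By C2, the left side of (A6) is at most $\Xi+\mathcal E(\theta)/4+\mathcal E(\theta)/n$. This proves (A6), as $n\ge4$.

*Step 3: The loss class for $\pm V_n$.* Consider $v=(g,b,\theta)$ with $\theta\in\Theta_A$, $b\in\mathcal I$ and $\rho\|g\|_\theta^2\le1$. Put $f=g+b$, $\phi_v=\ell(Yf)-\ell(Yf^*)$ and

$$\omega(v)=\mathcal R(v)-V^*+M_0\|\Delta\|_G^2,\qquad M_0=1+\frac1{8\rho}+\frac1\kappa.$$

By (A3) and C3,

$$\omega(v)\ge\max\{\rho\|g-h_\theta\|_\theta^2,\ \|\Delta\|_G^2,\ \kappa(b-b^*)^2\}.$$

We use the decomposition

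$$f-f^*=(g-h_\theta)+(h_\theta-h_{\theta^*})+(b-b^*).\tag{A8}$$

With (A1), it gives $P\phi_v^2\le\|f-f^*\|_{L_2}^2\le C\omega(v)$. Also $|\phi_v|\le C$. By (F1), it remains to bound the Rademacher averages of the three terms in (A8) over $\{\omega\le r^2\}$, where $r^2\ge\psi$.

The third term contributes at most $Cr/\sqrt n$.

For the second, $(h_\theta-h_{\theta^*})(X_i)=E\{\Gamma_\theta(Z_i,Z_i')\mid Z_i\}/(2\rho)$ with $\chi=\alpha_*(z')y'c(x)c(x')$. Jensen's inequality and (A7) bound its contribution by $Cr\sqrt\psi$.

For the first, the reproducing property gives

$$\Big|\frac1n\sum_i\xi_i(g-h_\theta)(X_i)\Big|\le\frac r{\sqrt\rho}\Big\{\frac1{n^2}\sum_{i,k}\xi_i\xi_k\tilde K_\theta(X_i,X_k)\Big\}^{1/2}.$$

At $\theta^*$, the expression in braces has mean at most $1/n$. Its increment from $\theta^*$ is $1-1/n$ times a U-statistic with kernel $\xi\xi'\Gamma_\theta$, where $\chi=c(x)c(x')$. Products of signs over disjoint pairs are independent signs. Thus, by (F3) and (A7), the expected supremum of the absolute increment is at most $Cr\sqrt\psi$. The first term therefore contributes at most $Cr(1/n+r\sqrt\psi)^{1/2}$.

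All three contributions are at most $Cr^{3/2}\psi^{1/4}$. Apply Lemma A1 with $\epsilon=(2+2M_0/\kappa)^{-1}$. With probability at least $1-e^{-t}$,

$$|(P_n-P)\phi_v|\le\epsilon\omega(v)+\zeta\quad\text{for all }v,\qquad\zeta=C(\psi+t/n).\tag{A9}$$

*Step 4: Minimizing over the classifier.* With $v^*=(g^*,b^*,\theta^*)$,
$$\mathcal R_n(v)-\mathcal R_n(v^*)=\mathcal R(v)-V^*+(P_n-P)\phi_v.$$
Insert each side of (A9) and minimize over $(g,b)$. The empirical and population minimizers both lie in the class, and $1\pm\epsilon>0$. Hence

$$|V_n(\theta)-\mathcal R_n(v^*)-\{V(\theta)-V^*\}|\le\epsilon|V(\theta)-V^*|+\epsilon M_0\|\Delta\|_G^2+\zeta\le\tfrac12\mathcal E(\theta)+\zeta.$$

Combining this with the case $\theta=\theta^*$ proves (A6). For an empirical minimizer $\hat v$ at $\theta$, (A9) also gives

$$(1-\epsilon)\omega(\hat v)\le V_n(\theta)-\mathcal R_n(v^*)+M_0\|\Delta\|_G^2+\zeta\le C\{\mathcal E(\theta)+\zeta\}.$$

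Since $\|\hat f_\theta-f^*\|_{L_2}^2\le C\omega(\hat v)$, the last assertion follows. □

### Appendix A.4. Proof of Theorem 1

**Proof.** We first bound the penalty on $S$. Let $m(\theta)$ count the indices with $\theta_j^*\ge C_1\lambda$ and $w_j<a\lambda$. Each of them has $\theta_j<a^2\lambda^2\le C_1\lambda/2$, and hence $|\Delta_j|\ge C_1\lambda/2$. By C1, C2 and Assumption A1,

$$4a\lambda^2m(\theta)\le\mathcal E(\theta),\qquad\sum_{j\in S}\{p_\lambda(w_j^*)-p_\lambda(w_j)\}\le a\lambda^2s_\lambda+\tfrac14\mathcal E(\theta).\tag{A10}$$

Next, (2) shows that setting $w_j$ to zero changes $L_n$ by at most

$$\hat\sigma_j^2w_j^2/(2\rho).\tag{A11}$$

Work on the event $\max_j\hat\sigma_j^2\le2\sigma^2$. A global minimizer must then satisfy $p_\lambda(\hat w_j)\le\sigma^2\hat w_j^2/\rho$. If $0<\hat w_j<\lambda$, Assumption A1 yields $\hat w_j\ge\rho\lambda/(2\sigma^2)$. Every selected feature therefore incurs a penalty of at least $c_0\lambda^2$, where $c_0=\frac12\min\{1,\rho/(2\sigma^2)\}$.

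For each $J\subseteq S^c$, apply Lemma A3 with $A=S\cup J$ and with $t+1+|J|\log p$ in place of $t$. The failure probabilities sum to at most $e^{-t-1}(1+1/p)^p\le e^{-t}$. On the remaining event, every $\theta\in\Theta$ with $k$ non-zero coordinates outside $S$ satisfies

$$V_n(\theta)-V_n(\theta^*)\ge\tfrac12\mathcal E(\theta)-C(q+t+k\log p)/n.\tag{A12}$$

Take $k=|\hat S\setminus S|$, and combine $F_n(\hat w)\le F_n(w^*)$ with (A10) and (A12). For $C_0$ large, the term $Ck(\log p)/n$ is at most $c_0\lambda^2k/2$. Thus

$$\tfrac14\mathcal E(\hat\theta)+\tfrac12c_0\lambda^2k\le C(q+t)/n+a\lambda^2s_\lambda.$$

We also have $|S\setminus\hat S|\le s_\lambda+m(\hat\theta)$. Part (a) now follows from C1, C2, (A10) and the last assertion of Lemma A3.

Under the conditions of (b), the integers $k$ and $m(\hat\theta)$ are less than one, so they vanish. By (A12), any oracle estimator $\theta^o$ has $\mathcal E(\theta^o)\le C(q+t)/n$, so $m(\theta^o)=0$ as well. Both $\hat\theta$ and $\theta^o$ therefore lie in $\Theta_S$ and have penalty $q\,p_\lambda(a\lambda)$. Their defining properties give $V_n(\hat\theta)=V_n(\theta^o)$, so each solves the other's problem. □

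### Appendix A.5. Proof of Theorem 2

**Proof.** For $j\in S$, let $e_j$ be the unit vector and $s=r_0/\|e_j\|_G$. Applying C2 and (2) to $\theta^*+se_j\in\mathcal N$ gives $\kappa r_0^2\le sE(T_jK_{\theta^*})/(4\rho)$. Multiply by $4\rho\theta_j^*/s$ and sum over $j$:

$$4\rho\kappa r_0\sum_{j}\theta_j^*\|e_j\|_G\le E\big(\theta^{*\top}T\,e^{-\theta^{*\top}T}\big)\le1/e.$$

By C1, $\|\theta^*\|_1\le C$. The same display gives $E(\theta^\top T)\le C+r_0$ on $\mathcal N$. Under C4, $ET_j\ge(ET_j^2)^2/ET_j^3\ge1/C$, so $\|\theta\|_1\le C$ throughout $\mathcal N$. Lemma A3 thus applies with $A=S$ and the stated $\psi$.

Let $\hat w$ minimize $F_n$ subject to $w^{\odot2}\in\mathcal N$. Inequalities (A10) and (A11) hold for all four criteria. By (A6) and (A10), $\mathcal E(\hat\theta)\le C\delta$. For $\delta$ small enough, this gives $\|\hat\theta-\theta^*\|_G<r_0$. Hence $\hat w$ is a local minimizer among non-negative vectors supported in $S$.

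By (A11), adding coordinates $0\le w_j\le\lambda$ outside $S$ changes $F_n$ by at least
$$\sum_{j\notin S}\{\lambda w_j/2-\hat\sigma_j^2w_j^2/(2\rho)\}.$$
This is non-negative when these coordinates are small. So $\hat w$ is a local minimizer in $[0,\infty)^p$. The bounds follow from C1, C2 and $|\hat w_j-w_j^*|\le|\hat\theta_j-\theta_j^*|/w_j^*$ for $j\in S$. □

### Appendix A.6. Proof of Proposition 1

**Proof.** Put $\nu_j=(1-\mu_j^2/\tau)_+$, which vanishes on $S$. Then

$$\|\theta^*\|_1=\frac{\log(1+2\tau)}{4\tau}<\frac12,\qquad\mu_j^2=\tau(1+4\theta_j^*-\nu_j)\le3\tau.$$

In particular, C4 holds. Given $(Y,Y')$, the $T_j$ are independent. Their mean and variance are $2$ and $8$ if $Y=Y'$, and $2+4\mu_j^2$ and $8+32\mu_j^2$ otherwise. Therefore

$$8\|u\|^2+2(\mathbf 1^\top u)^2\le\|u\|_G^2\le C\{\|u\|^2+(\mathbf 1^\top u)^2+(\nu^\top u)^2\}.\tag{A13}$$

This gives C1, and shows that $\mathcal N\subset\Theta$ for $r_0=1/2$.

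The minimizer of $E\{1-Yg(X)\}+\rho\|g\|_\theta^2$ is $E\{YK_\theta(\cdot,X)\}/(2\rho)$, which is bounded by $1/2$. Since $\ell(u)\ge1-u$ with equality for $u\le1$, it also minimizes $\mathcal R$. There is thus no mass on the margin, and C3 will follow from C2.

Let $\eta_j=4\theta_j/(1+4\theta_j)$ and $z=\sum_j\mu_j^2\eta_j$. A Gaussian integral gives

$$V(\theta)=1-\frac{e^{\Phi(\eta)}}{8\rho},\qquad\Phi(\eta)=\frac12\sum_j\log(1-\eta_j)+\log(1-e^{-z}),$$

with $\Phi=-\infty$ if $z=0$. At $\theta^*$ we have $z^*=\log(1+2\tau)$ and $\nabla\Phi(\eta^*)=-\nu/2$. On $\Theta$ we have $z\le12\tau$, and the second derivative of $\log(1-e^{-z})$ is at most $-e^{-z}$. Taylor's theorem yields

$$\Phi(\eta^*)-\Phi(\eta)\ge J:=\tfrac12\nu^\top\eta+\tfrac14\|\eta-\eta^*\|^2+\tfrac12e^{-12\tau}(z-z^*)^2.$$

Here $J\le C$ and $e^{\Phi(\eta^*)}\ge2\tau/\{e(1+2\tau)\}$. It follows that $\mathcal E(\theta)\ge(1-e^{-J})/C\ge J/C$, with $C$ enlarged in the last step.

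It remains to bound the three terms on the right of (A13), at $u=\Delta$, by $CJ$. First, $|\eta_j-\eta_j^*|\ge4|\Delta_j|/15$, so $\|\Delta\|^2\le CJ$. Second, $0\le\nu^\top\Delta\le\min(1,5\nu^\top\eta/4)$, so $(\nu^\top\Delta)^2\le CJ$. Third,

$$z-z^*=4\tau\sum_j\frac{(1-\nu_j)\Delta_j}{1+4\theta_j},$$

so $|\mathbf 1^\top\Delta|\le|z-z^*|/(4\tau)+4\|\Delta\|+\nu^\top\Delta\le C\sqrt J$. This proves C2. □

### Appendix A.7. Proof of Proposition 2

**Proof.** Split $\theta=\theta_0+\theta_1$ into its parts on $A$ and $A^c$. Put $\Delta_0=\theta_0-\theta^*$, $U=\theta_1^\top T$ and $\beta=Ee^{-U}$. If $\alpha$ depends only on $(x_A,y)$, then $Q(\theta;\alpha)=\beta Q(\theta_0;\alpha)$. Such multipliers suffice in (1) at $\theta_0$, so $V(\theta,b)\ge V(\theta_0,b)$. Hence

$$V(\theta,b)-V^*\ge\max\{\kappa\|\Delta_0\|_G^2,\ \kappa(b-b^*)^2-\kappa^{-1}\|\Delta_0\|_G^2\}.$$

The right side is at least $\kappa(b-b^*)^2/(1+\kappa^{-2})$, which gives C3. The display also gives $\mathcal E(\theta)\ge\kappa\|\Delta_0\|_G^2$.

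The multiplier $\alpha_*$ depends only on $(x_A,y)$. Using it in (1), together with (A2) on $\Theta_A$, we obtain

$$\mathcal E(\theta)\ge(1-\beta)\rho\|g^*\|_{\theta^*}^2-\|\Delta_0\|_G^2/(8\rho).$$

As in Appendix A.5, $ET_j\ge1/C$, and C4 gives $ET_j^2\le C$. By the Cauchy–Schwarz inequality,

$$1-\beta\ge E\frac U{1+U}\ge\frac{(EU)^2}{E(U+U^2)}\ge\frac{\|\theta_1\|_1^2}C.$$

Since $\|\theta_1\|_G\le C\|\theta_1\|_1$, both $\|\Delta_0\|_G^2$ and $\|\theta_1\|_G^2$ are bounded by a constant multiple of $\mathcal E(\theta)$. This proves C2. □

### Appendix A.8. Proof of Theorem 3

**Proof.** Let $R_0=(\log3)/4$. Given $\theta\ge0$ with $\|\theta\|_1=R_0$, set $\mu_j=\sqrt{1+4\theta_j}$ for all $j$. This model has $\tau=1$ and target $\theta$. The Kullback–Leibler divergence between samples from two such models is

$$\tfrac n2\|\mu-\mu'\|^2\le2n\|\theta-\theta'\|^2.\tag{A14}$$

We use a standard testing bound [22]. If $M\ge2$ laws have pairwise divergences at most $(\log M)/8$, every test among them has average error at least $1/4$. For $M\ge4$ this follows from Fano's inequality, and for $M=2,3$ from Pinsker's inequality.

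(a) For $1\le k\le q/2$, choose $k$ disjoint blocks of size $M=\lfloor q/k\rfloor$ in $S$. Put

$$\delta=\min\Big\{\sqrt{\frac{\log M}{32n}},\ \frac{R_0}{2k}\Big\}.$$

Give every coordinate in $S$ the value $(R_0-k\delta)/q$. Then add $\delta$ to one uniformly chosen coordinate in each block, independently across blocks.

Guess the raised coordinate of a block by the largest entry of $\tilde\theta$ in it. Conditionally on the other blocks, (A14) and the testing bound show that the guess is wrong with probability at least $1/4$. The number of wrong guesses is at most $k$ and has mean at least $k/4$. It is therefore at least $k/8$ with probability at least $1/8$. Each wrong guess costs at least $\delta^2/2$ in squared error. Consequently, for some model in the family, with probability at least $1/8$,

$$\|\tilde\theta-\theta^*\|^2\ge\frac{k\delta^2}{16}=\frac1{16}\min\Big\{\frac{k\log M}{32n},\ \frac{R_0^2}{4k}\Big\}.\tag{A15}$$

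If $q\le\sqrt n$, take $k=\lfloor q/2\rfloor$. The right side is then at least a constant times $q/n$.

If $q>\sqrt n$, let $\Lambda=\log(eq/\sqrt n)$ and $k=\max\{1,\lfloor\frac12\sqrt{n/\Lambda}\rfloor\}$. Then $M\ge\max(2,q/\sqrt n)$, so $\log M\ge\Lambda/3$. The right side of (A15) is at least a constant times $\min(1,\sqrt{\Lambda/n})$.

(b) For $k=\lfloor q/2\rfloor$, all active coordinates lie in $[R_0/(2q),3R_0/q]$, and $R_0/2>1/8$. On the scale of $w$, a raised coordinate exceeds the others in its block by at least $\delta\sqrt{q/(12R_0)}$. The same argument applied to $\tilde w$ multiplies the bound (A15) by $q/(12R_0)$.

(c) Let $M=p-q+1$ and $\delta=\min\{\sqrt{(\log M)/(32n)},R_0/q\}$. Give the first $q-1$ coordinates the value $(R_0-\delta)/(q-1)\ge\delta$. Give one of the other $M$ coordinates the value $\delta$, and the rest zero. These $M$ models have distinct supports of size $q$, and $\theta_{\min}=\delta$. The claim follows from (A14) and the testing bound. □

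## References

1. Fan, J.; Li, R. Variable selection via nonconcave penalized likelihood and its oracle properties. *J. Am. Stat. Assoc.* **2001**, *96*, 1348–1360.
2. Zhang, C.H. Nearly unbiased variable selection under minimax concave penalty. *Ann. Stat.* **2010**, *38*, 894–942.
3. Park, C.; Kim, K.R.; Myung, R.; Koo, J.Y. Oracle properties of SCAD-penalized support vector machine. *J. Stat. Plan. Inference* **2012**, *142*, 2257–2270.
4. Zhang, X.; Wu, Y.; Wang, L.; Li, R. Variable selection for support vector machines in moderately high dimensions. *J. R. Stat. Soc. Ser. B* **2016**, *78*, 53–76.
5. Weston, J.; Mukherjee, S.; Chapelle, O.; Pontil, M.; Poggio, T.; Vapnik, V. Feature selection for SVMs. *NIPS* **2000**.
6. Grandvalet, Y.; Canu, S. Adaptive scaling for feature selection in SVMs. *NIPS* **2002**.
7. Maldonado, S.; Weber, R.; Basak, J. Simultaneous feature selection and classification using kernel-penalized support vector machines. *Inf. Sci.* **2011**, *181*, 115–128.
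8. Allen, G.I. Automatic feature selection via weighted kernels and regularization. *J. Comput. Graph. Stat.* **2013**, *22*, 284–299.
9. Liu, X.; Zhao, B.; He, W. Simultaneous feature selection and classification for data-adaptive kernel-penalized SVM. *Mathematics* **2020**, *8*, 1846.
10. Amari, S.; Wu, S. Improving support vector machine classifiers by modifying kernel functions. *Neural Netw.* **1999**, *12*, 783–789.
11. Chen, J.; Zhang, C.; Kosorok, M.R.; Liu, Y. Double sparsity kernel learning with automatic variable selection and data extraction. arXiv:1706.01426.
12. Yu, H.; Wang, Y.; Zeng, D. A general framework of nonparametric feature selection in high-dimensional data. arXiv:2103.16438.
13. Jordan, M.I.; Liu, K.; Ruan, F. On the self-penalization phenomenon in feature selection. arXiv:2110.05852.
14. Ruan, F.; Liu, K.; Jordan, M.I. A compositional kernel model for feature learning. arXiv:2509.14158.
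15. Mitsuzawa, K.; Kanagawa, M.; Bortoli, S.; Grossi, M.; Papotti, P. Variable selection in maximum mean discrepancy for interpretable distribution comparison. arXiv:2311.01537.
16. Donoho, D.L.; Johnstone, I.M. Minimax risk over $\ell_p$-balls for $\ell_q$-error. *Probab. Theory Relat. Fields* **1994**, *99*, 277–303.
17. Ledoux, M.; Talagrand, M. *Probability in Banach Spaces*; Springer: Berlin, Germany, 1991.
18. Bousquet, O. A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math.* **2002**, *334*, 495–500.
19. Hoeffding, W. Probability inequalities for sums of bounded random variables. *J. Am. Stat. Assoc.* **1963**, *58*, 13–30.
20. Vershynin, R. *High-Dimensional Probability*; Cambridge University Press: Cambridge, UK, 2018.
21. Bartlett, P.L.; Bousquet, O.; Mendelson, S. Local Rademacher complexities. *Ann. Stat.* **2005**, *33*, 1497–1537.
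22. Tsybakov, A.B. *Introduction to Nonparametric Estimation*; Springer: New York, NY, USA, 2009.
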